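# Optimal estimation of the distribution of transition probabilities in a population of stationary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $M$ independent sample paths of length $T$ is generated by a stationary irreducible Markov chain with its own random transition matrix. We study the distribution of one row of this matrix, grouped into $k$ categories, among the individuals who occupy the corresponding state. If at least a fraction $\alpha$ of the population occupies that state, one path estimates its own row with error $O(\sqrt{k/(\alpha T)})$. We prove that the law of the observed path determines the distribution of the row up to Wasserstein distance $O(k/(\alpha T))$, the square of that error. From $M\ge1/\alpha$ paths, the mean of any 1-Lipschitz function of the row can be estimated with error of order
$$
\min\Big\{1,\ \frac{k}{\alpha T}+\frac{k}{\sqrt{\alpha T\,(k+\log(\alpha M))}}+\frac1{\sqrt{\alpha M}}\Big\}.
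$$
For $k=2$ the same bound holds for the whole distribution. No mixing, reversibility or separation is assumed, and the state space $\Omega$ may be countable. Both population rates are optimal up to universal constants when $\Omega$ is finite, $1/|\Omega|\le\alpha\le1/4$, $M\ge\alpha^{-2}$, and the other states fall into at least two categories. We also treat corrupted paths. Finally, we estimate the joint law of the whole matrix on a finite state space, with constants depending on $|\Omega|$ and an extra term for paths that miss a state.

## 1 Introduction

Employment histories, disease courses and link activities in temporal networks are often recorded as many short sequences and modelled by Markov chains. When all sequences share one transition matrix, its estimation is well understood (Anderson and Goodman, 1957; Wolfer and Kontorovich, 2021). It has long been recognised, however, that individuals differ in their dynamics (Blumen et al., 1955). Leskelä and Dreveton (2026) give each path its own matrix $P_m$ and bound the distance from the pooled empirical transition matrix to a target $P$. Their bound requires a condition on the smallest pseudo-spectral gap. It also contains a term, governed by the deviations $\|P_m-P\|_\infty$, that does not shrink as data accumulate. This raises the question of how much the data reveal about the heterogeneity itself.

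For independent coin tosses the answer is known. Given $T$ tosses of each of $M$ coins, one bias can be estimated only to accuracy $T^{-1/2}$. Yet Tian et al. (2017) recover the distribution of the biases to Wasserstein accuracy $1/T$ when $M$ is large. Vinayak et al. (2019) obtain the optimal rate $\max\{1/T,1/\sqrt{T\log M}\}$ for $T$ up to a power of $M$. Li et al. (2015) study larger alphabets, and Lee and Kennedy (2026) treat smooth populations and unequal numbers of tosses. For Markov chains, Diaconis and Freedman (1980) describe mixtures through infinitely long recurrent paths. Results for finite paths have mostly concerned finitely many types, under rank conditions or under mixing and separation conditions (Browning and Carro, 2014; Gupta et al., 2016; Kausik et al., 2023).

We determine the optimal accuracy for the distribution of a row in an arbitrary population of stationary irreducible chains. The dynamics enter the bounds only through the average occupation $\alpha$ of the state. The bias is as small as if every path supplied $\alpha T$ independent draws from its row, even when the spectral gaps are arbitrarily close to zero. For Lipschitz functionals, and under the conditions of Theorem 3.3, the bounds are sharp simultaneously in $M$, $T$, $\alpha$, the number of categories and the fraction of corrupted paths. To our knowledge, the sharp joint dependence on $M$, $T$ and the number of categories is new even for independent draws.

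The difficulty is that the number of visits to a state is random and depends on the transitions being studied. Estimators that improve on $T^{-1/2}$ rely on cancellations between very large values, and an informative stopping rule can destroy these cancellations. Our main new tool, Lemma A.3, is a statistic whose expectation is a damped matrix element of an isometry. The expectation therefore stays bounded however the path is cut short.

The other ingredients are borrowed. The isometry is a Weyl operator on Fock space (Parthasarathy, 1992), and the smooth cutoff is classical (Hörmander, 1990, Chapter 1). The passage from plane waves to smoothing kernels imitates multidimensional phase estimation (Jordan, 2005; van Apeldoorn, 2021). Drucker and de Wolf (2011) used a related quantum algorithm to reprove Jackson's theorem. Pairing polynomial approximation with moment-matching lower bounds goes back to Lepski et al. (1999) and Cai and Low (2011).

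Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A, whose central part is the approximation theory of Section A.2.

## 2 Model description

Let $M,T\ge1$ be integers and let $\Omega$ be a finite or countable set. A *population* is a probability distribution $G$ on pairs $(\mu,P)$. Here $\mu$ is a distribution on $\Omega$, and $P$ is an irreducible positive recurrent transition matrix with stationary distribution $\pi_P$. The population is *stationary* if $\mu=\pi_P$ almost surely.

Unobserved pairs $(\mu_m,P_m)$, $m=1,\dots,M$, are drawn independently from $G$. Given these, the paths $(X_{m,0},\dots,X_{m,T})$ are independent Markov chains with initial distributions $\mu_m$ and transition matrices $P_m$. An adversary may then inspect the data and replace at most $\beta M$ paths. Clean data correspond to $\beta=0$.

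Fix a state $o$ and a surjection $\sigma\colon\Omega\to\{1,\dots,k\}$, with $k\ge2$, that assigns a category to each state. The grouped row of a state $j$ is the element $p_j=p_j(P)$ of the probability simplex $\mathcal S_k$ given by
$$
p_j(c)=\sum_{y:\,\sigma(y)=c}P(j,y).
$$
A bijection $\sigma$ gives the full row, and $k=2$ covers a single transition probability.

For a stationary population, put $\bar\pi(o)=\int\pi_P(o)\,dG$. The object to be estimated is
$$
\Gamma_G(B)=\frac1{\bar\pi(o)}\int\pi_P(o)\,1\big(p_o(P)\in B\big)\,dG .
$$
This is the distribution of the row among the individuals currently in state $o$. An example is the distribution of job-finding probabilities among the currently unemployed. For $0<\alpha\le1$, let $\mathcal G_\alpha$ be the class of all stationary populations with $\bar\pi(o)\ge\alpha$. The individual values $\pi_P(o)$ may be arbitrarily small.

Let $\mathcal L$ be the set of functions on $\mathcal S_k$ that are 1-Lipschitz for the $\ell_1$ norm and vanish at a fixed point. These functions are bounded by 2. We write $\Gamma(\varphi)=\int\varphi\,d\Gamma$ and use the Wasserstein distance
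$$
W(\Gamma,\Gamma')=\sup_{\varphi\in\mathcal L}|\Gamma(\varphi)-\Gamma'(\varphi)|.
$$

## 3 Main results

Section 3.1 quantifies what the law of a finite path determines. Section 3.2 gives upper and lower bounds for finite samples, and Section 3.3 treats the whole matrix. The first two are expressed through the rate
$$
R(\delta)=\min\Big\{1,\ \frac{k}{\alpha T}+\frac{k}{\sqrt{\alpha T\,(k+\log(1/\delta))}}+\delta\Big\},\qquad 0<\delta\le1,
$$
and its limit $R(0)=\min\{1,k/(\alpha T)\}$. In this section, $c$ and $C$ denote positive universal constants.

### 3.1 Identification from paths of finite length

**Theorem 3.1.** *Let $G,G'\in\mathcal G_\alpha$ and $0\le\delta\le1$. Suppose that the two conditional laws of $(X_0,\dots,X_T)$ given $X_0=o$ are within total variation distance $\delta$. Then*
$$
W(\Gamma_G,\Gamma_{G'})\le C R(\delta).
$$
*In particular, if two stationary populations give the same law to $(X_0,\dots,X_T)$, then*
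$$
W(\Gamma_G,\Gamma_{G'})\le \frac{Ck}{\bar\pi(o)\,T}.
\tag{3.1}
$$

For comparison, the empirical row of one path has average error $O(\sqrt{k/(\bar\pi(o)T)})$ by Lemma A.6. This is the usual multinomial rate, and (3.1) is its square.

### 3.2 Nonasymptotic error bounds

Define the minimax risks
$$
\mathcal R=\sup_{\varphi\in\mathcal L}\ \inf_{\hat\theta}\ \sup\ \mathbb E\,|\hat\theta-\Gamma_G(\varphi)|,
\qquad
\mathcal R_W=\inf_{\hat\Gamma}\ \sup\ \mathbb E\,W(\hat\Gamma,\Gamma_G),
$$
where the inner suprema run over $G\in\mathcal G_\alpha$ and over adversaries. Estimators may depend on $\alpha$ and $\beta$. Clearly $\mathcal R\le\mathcal R_W$. Sampling and corruption act through the single noise level
$$
\delta=\frac1{\sqrt{\alpha M}}+\frac\beta\alpha .
\tag{3.2}
$$

**Theorem 3.2.** *If the noise level (3.2) satisfies $\delta\le1$, then*
$$
\mathcal R\le CR(\delta)
\qquad\text{and}\qquad
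\mathcal R_W\le C\big(R(\delta)+\delta^{1/(k+1)}\big).
$$
*If in addition $k=2$, then $\mathcal R_W\le CR(\delta)$.*

**Theorem 3.3.** *Assume that $\Omega$ is finite, that $1/|\Omega|\le\alpha\le1/4$, and that $\sigma$ is not constant on $\Omega\setminus\{o\}$.*

*(a) There are $G,G'\in\mathcal G_\alpha$ that give the same law to $(X_0,\dots,X_T)$ and satisfy $W(\Gamma_G,\Gamma_{G'})\ge cR(0)$.*

*(b) If the noise level (3.2) satisfies $\delta\le\sqrt\alpha$, then $\mathcal R\ge cR(\delta)$.*

*Both statements remain true when only aperiodic chains are allowed.*

For clean data, the condition $\delta\le\sqrt\alpha$ means $M\ge\alpha^{-2}$. Under the assumptions of (b), the risk $\mathcal R$ is thus of exact order $R(\delta)$. So is $\mathcal R_W$ if $k=2$ or $\delta\le(\alpha T)^{-(k+1)}$.

**Example 3.4 (A single transition probability).** Let $\beta=0$ and consider an entry $P(o,y)$ with $y\ne o$, so that $k=2$. Under the assumptions of Theorem 3.3(b), its distribution is estimated at the minimax rate
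$$
\mathcal R_W\asymp\min\Big\{1,\ \frac1{\alpha T}+\frac1{\sqrt{\alpha T\log M}}+\frac1{\sqrt{\alpha M}}\Big\}.
$$
The population may contain chains with traps of arbitrary depth. The chance of entering a trap may depend on whether the chain moves from $o$ to $y$, and the depth may be correlated with $P(o,y)$.

The middle term of $R(\delta)$ is at most $\sqrt{k/(\alpha T)}$, which gives a sharp consistency criterion.

**Corollary 3.5.** *Along any sequence of models satisfying the assumptions of Theorem 3.3(b), $\mathcal R\to0$ if and only if $\alpha T/k\to\infty$, $\alpha M\to\infty$ and $\beta/\alpha\to0$.*

### 3.3 The joint law of the transition matrix

Now let $|\Omega|=d$ be finite, let $\beta=0$, and allow arbitrary initial distributions. Write $G_P$ for the law of $P$. Let $W_*$ be the Wasserstein distance induced by the maximum row sum norm $\|\cdot\|_\infty$. Put
$$
h=\int\frac{dG}{\min_j\pi_P(j)},\qquad
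q=\mathbb P(\text{a path has not visited every state by time }T/2).
$$

**Theorem 3.6.** *For $d,M\ge2$ there is an estimator $\hat G$, depending only on the data, such that for every population,*
$$
\mathbb E\,W_*(\hat G,G_P)\le C_d\Big(\frac hT+\sqrt{\frac{h}{T\log M}}+M^{-1/(2d^2)}+q\Big),
$$
*where $C_d$ depends only on $d$. The same bound holds when the pairs $(\mu_m,P_m)$ are deterministic and $G$ denotes their empirical distribution.*

A term such as $q$ is needed. If the chain almost never moves between two blocks of states, the paths do not reveal how the rows of one block are coupled to those of the other.

**Example 3.7 (Measuring heterogeneity).** The bound of Leskelä and Dreveton (2026) involves the unknown quantity $\Delta_1=M^{-1}\sum_m\|P_m-P\|_\infty$. This is the mean of a 1-Lipschitz function of $P_m$. Integrating that function against $\hat G$ estimates $\Delta_1$ with the error in Theorem 3.6, simultaneously for all targets $P$.

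## 4 Conclusions

The distribution of a row in a population of stationary chains can be recovered more accurately than the row of an individual chain. The worst-case accuracy is governed by the average occupation of the state, and slow mixing costs nothing further.

Several questions remain. We have not determined the optimal dependence on $d$ in Theorem 3.6, nor the order of $\mathcal R_W$ for $k\ge3$ and moderate $M$. The lower bounds use nonreversible chains, and reversibility may allow a better dependence on $\alpha$. The estimators are explicit, but we make no claim about their computational cost.

## A Proofs

Section A.1 fixes notation. Section A.2 approximates Lipschitz functions of the rows by expectations of path statistics. Section A.3 deduces the main results, using two auxiliary lemmas from Section A.4.

### A.1 Notation

We write $i$ for the imaginary unit. Fix a finite set $A\subset\Omega$ with $s$ elements. Constants $C,C_1$ depend only on $s$, so they are universal when $A=\{o\}$.

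An *excursion* from $j$ is a piece of the path between consecutive visits to $j$. Its *mark* is $\tau=(\ell,c)$ if it lasts $\ell$ steps and its first step enters a state of category $c$. We write $|\tau|=\ell$, and we let $a_j(\tau)$ be the probability of this mark under $P$. By recurrence and Kac's formula,
$$
\sum_\ell a_j(\ell,c)=p_j(c),\qquad
\sum_\tau|\tau|\,a_j(\tau)=\frac1{\pi_P(j)}\le H:=\max_{j'\in A}\frac1{\pi_P(j')}.
\tag{A.1}
$$

A *word* $w$ of shape $r\in\mathbb N_0^A$ assigns to each $j\in A$ a sequence of $r_j$ marks. Its length is the sum of their lengths, and $a(w)$ is the product of their probabilities. An *excursion polynomial* is a finite formal sum
$$
F=\sum_wF[w]\,a(w),
$$
with complex coefficients that do not depend on $P$. Its *length* is the largest length of a word with nonzero coefficient. Its *norm* is
$$
\|F\|=\sum_r\ \max_{w\text{ of shape }r}|F[w]|.
$$
For a family $(F_\xi)$, the norm is defined with the inner maximum taken also over $\xi$.

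Polynomials are multiplied by concatenating words. A word splits in at most one way into two words of prescribed shapes. Hence $\|FF'\|\le\|F\|\|F'\|$, and the length of $FF'$ is at most the sum of the two lengths.

### A.2 Approximation by excursion polynomials

#### A.2.1 Unbiased statistics

**Lemma A.1.** *If $F$ has length at most $T/2$, there is a function $Y$ of $(X_0,\dots,X_T)$, depending linearly on $F$, such that $|Y|\le\|F\|$ and, for all $(\mu,P)$,*
$$
\mathbb E_{\mu,P}Y=\mathbb P_{\mu,P}(\text{all of $A$ is visited by time }T/2)\,F(P).
$$

*Proof.* Extend the path indefinitely and fix a shape $r$. Read the path from time zero. On meeting a state $j\in A$ that has not been treated, cut out the next $r_j$ excursions from $j$, declare $j$ treated, and resume reading after them. States inside the removed excursions are ignored. Stop when all of $A$ has been treated.

This splits an initial segment of the path, in a one-to-one way, into the removed excursions and a remaining walk. The probability of the segment is the product of the probabilities of these pieces. Hence the remaining walk is distributed as the chain stopped upon visiting all of $A$. Independently of it, the removed marks form the word $w$ with probability $a(w)$.

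Put $Y_r=F[w]$ if the remaining walk has at most $T/2$ steps, and $Y_r=0$ otherwise. If the procedure has not ended by time $T$, then $Y_r=0$. So $Y_r$ is a function of $(X_0,\dots,X_T)$, and $Y=\sum_rY_r$ has the stated properties. ∎

**Remark A.2.** Let $A=\{j\}$, let $\xi\in\mathbb R^k$, and write $\xi_\tau=\xi_c$ for $\tau=(\ell,c)$. The identity
$$
e^{i\xi\cdot p_j}=e^{-n}\exp\sum_\tau(n+i\xi_\tau)a_j(\tau)
$$
gives the standard unbiased estimator based on a Poisson number of excursions. One could simply discard the words that are too long. The resulting error bound is a tail probability multiplied by a factor exponential in $\|\xi\|_\infty^2/n$, and without mixing the tail need not be exponentially small. The next lemma truncates in a different way, which avoids this factor.

#### A.2.2 Plane waves

**Lemma A.3.** *Let $A=\{j\}$ and $S>0$. Let $N\ge1$ be an integer, let $n\ge N$, and put $\lambda=N^2/n$. There is a family of excursion polynomials $F_\xi$, $\xi\in\{1,\dots,N\}^k$, of length at most $2S$ and norm at most $4e^{C\lambda}$, with the following property. For every $P$, put*
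$$
x=nH/S,\qquad \tilde p_j(c)=\sum_{\ell\le S/4}a_j(\ell,c).
$$
*Then $F_\xi(P)=\rho\,\Phi_\xi$, where $\rho\in(0,1]$ does not depend on $\xi$, and*
$$
|\Phi_\xi|\le1,\qquad|\Phi_\xi-e^{i\xi\cdot\tilde p_j}|\le96x^2,\qquad1-\rho\le8x.
$$

*Proof.* Let $\mathcal T$ be the finite set of marks of length at most $S/4$. Write $a_\tau=a_j(\tau)$ and $a=\sum_{\tau\in\mathcal T}a_\tau$. By (A.1) and Markov's inequality, $1-a\le4H/S$. Note also that $\lambda\le N\le n$.

(i) *Definition.* Let $\vartheta$ be the uniform density on $[0,S/(2N)]$, and put
$$
\chi=1_{(-\infty,S/2]}*\vartheta^{*N}.
$$
Then $0\le\chi\le1$, with $\chi=1$ on $(-\infty,S/2]$ and $\chi=0$ on $[S,\infty)$. Let $\Lambda$ be the linear functional on power series in $z,z'$ that sends $z^tz'^{\,t'}$ to $\chi(t)\chi(t')$. For $\tau\in\mathcal T$ put
$$
b_\tau=i\xi_\tau z^{|\tau|}+(\lambda+i\xi_\tau)z'^{\,|\tau|}+(n-i\xi_\tau)(zz')^{|\tau|}.
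$$
For $r\ge0$ and $\tau_1,\dots,\tau_r\in\mathcal T$, define
$$
F_\xi[\tau_1,\dots,\tau_r]=\frac{e^{-(n+\lambda)}}{r!}\,\Lambda(b_{\tau_1}\cdots b_{\tau_r}),
\tag{A.2}
$$
and set all other coefficients to zero. Every monomial of the product has $t+t'\ge\sum_l|\tau_l|$. Hence $F_\xi$ has length at most $2S$.

(ii) *Representation as a matrix element.* Let $I=\mathcal T\times\{1,2\}$, and take inner products to be conjugate-linear in the first argument. For $u\in\mathbb C^I$ define $\mathcal E(u)\in\ell^2(\mathbb N_0^I)$ by $\mathcal E(u)_\nu=u^\nu/\sqrt{\nu!}$, in multi-index notation. These vectors satisfy
$$
\langle\mathcal E(u),\mathcal E(u')\rangle=e^{\langle u,u'\rangle}.
$$
Their span is dense, by uniqueness of power series. For any $g\in\mathbb C^I$, the map
$$
U\mathcal E(u)=e^{-\|g\|^2/2-\langle g,u\rangle}\,\mathcal E(u+g)
$$
preserves these inner products. It therefore extends to a linear isometry of $\ell^2(\mathbb N_0^I)$.

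Choose
$$
u_{\tau,1}=\sqrt{na_\tau},\qquad u_{\tau,2}=0,\qquad
g_{\tau,1}=i\xi_\tau\sqrt{a_\tau/n},\qquad g_{\tau,2}=\sqrt{(N^2-\xi_\tau^2)a_\tau/n},
$$
and put $v=u+g$. For each $\tau$, the corresponding vectors in $\mathbb C^2$ satisfy
$$
\|u_\tau\|^2=na_\tau,\qquad\|g_\tau\|^2=\lambda a_\tau,\qquad\|v_\tau\|^2=(n+\lambda)a_\tau,
$$
$$
-\langle g_\tau,u_\tau\rangle=i\xi_\tau a_\tau,\qquad
\langle v_\tau,g_\tau\rangle=(\lambda+i\xi_\tau)a_\tau,\qquad
\langle v_\tau,u_\tau\rangle=(n-i\xi_\tau)a_\tau.
$$
Let $\psi_u,\psi_v$ be the unit vectors obtained by normalising $\mathcal E(u),\mathcal E(v)$. Then
$$
U\psi_u=e^{i\xi\cdot\tilde p_j}\,\psi_v.
\tag{A.3}
$$

Let $Z$ denote multiplication by $\sum_\tau|\tau|(\nu_{\tau,1}+\nu_{\tau,2})$. For $|z|<1$, the operator $z^Z$ acts on $\mathcal E(u)$ by replacing each $u_\tau$ with $z^{|\tau|}u_\tau$. The inner products above therefore give, for $|z|,|z'|<1$,
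$$
\big\langle(\overline{z'})^{Z}\psi_v,\ Uz^Z\psi_u\big\rangle=e^{-(n+\lambda)a}\exp\sum_{\tau\in\mathcal T}a_\tau b_\tau .
$$
On the left, the coefficient of $z^tz'^{\,t'}$ is $\langle1(Z=t')\psi_v,\,U1(Z=t)\psi_u\rangle$. Apply $\Lambda$ to both sides and compare with (A.2). This gives $F_\xi(P)=\rho\,\Phi_\xi$, where
$$
\rho=e^{-(n+\lambda)(1-a)},\qquad
\Phi_\xi=\big\langle\chi(Z)\psi_v,\ U\chi(Z)\psi_u\big\rangle.
$$
In particular, $|\Phi_\xi|\le1$ and $1-\rho\le2n\cdot4H/S=8x$.

(iii) *Accuracy.* Under the probability weights $|\psi_v(\nu)|^2$, the coordinates of $\nu$ are independent Poisson variables. So $Z$ is a compound Poisson sum $\sum_l\ell_l$, with jumps at most $S/4$ and mean at most $2nH$. If $Z>S/2$, then
$$
\sum_{l\ne l'}\ell_l\ell_{l'}\ge Z(Z-S/4)>S^2/8.
$$
The left side has expectation $(\mathbb EZ)^2$. Hence $\mathbb P(Z>S/2)\le32x^2$. The same bound holds under $|\psi_u(\nu)|^2$.

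Put $\bar\chi=1-\chi(Z)$. Expanding $\Phi_\xi$ and using (A.3) and the isometry property, we get
$$
\Phi_\xi=e^{i\xi\cdot\tilde p_j}\big(1-\langle\psi_u,\bar\chi\psi_u\rangle-\langle\psi_v,\bar\chi\psi_v\rangle\big)+\langle\bar\chi\psi_v,U\bar\chi\psi_u\rangle.
$$
Since $0\le\bar\chi\le1(Z>S/2)$, each of the three inner products has modulus at most $32x^2$.

(iv) *Norm.* Fix marks $\tau_1,\dots,\tau_r$ with lengths $\ell_1,\dots,\ell_r$ and total length $\ell\le2S$. Rewrite
$$
b_\tau=(zz')^{|\tau|}\Big[(n+\lambda+i\xi_\tau)+(\lambda+i\xi_\tau)(z^{-|\tau|}-1)+i\xi_\tau(z'^{\,-|\tau|}-1)\Big].
$$
Put $n_1=n+2\lambda$ and $\varepsilon=2N/n_1$, so that $N\varepsilon\le2\lambda$. The first coefficient in the bracket has modulus at most $n_1$. The other two have modulus at most $2N=n_1\varepsilon$.

Let $\nabla_lf(t)=f(t-\ell_l)-f(t)$, and let $\nabla_B=\prod_{l\in B}\nabla_l$ for $B\subset\{1,\dots,r\}$. Expanding the product of the brackets gives
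$$
|\Lambda(b_{\tau_1}\cdots b_{\tau_r})|
\le n_1^r\sum_{B\cap B'=\emptyset}\varepsilon^{|B|+|B'|}\,|\nabla_B\chi(\ell)|\,|\nabla_{B'}\chi(\ell)|
\le n_1^rD^2,
$$
where $D=\sum_B\varepsilon^{|B|}\|\nabla_B\chi\|_\infty$.

We have $\|\nabla_l\vartheta\|_{L^1}\le y_l:=4N\ell_l/S$, and $\sum_ly_l\le8N$. If $|B|\le N$, let each difference act on its own copy of $\vartheta$. This gives $\|\nabla_B\chi\|_\infty\le\prod_{l\in B}y_l$. If $|B|>N$, do this for the first $N$ elements of $B$, and bound each further difference by a factor of 2. Thus
$$
D\le e^{8N\varepsilon}+\frac{(8N\varepsilon)^N}{N!}(1+2\varepsilon)^r
\le e^{16\lambda}+(8e\varepsilon)^N(1+2\varepsilon)^r.
$$
This bound depends neither on the marks nor on $\xi$. Sum (A.2) over $r$, using $n_1(4\varepsilon+4\varepsilon^2)\le8N+16\lambda$. The norm of the family is then at most
$$
2e^{\lambda}\Big(e^{32\lambda}+(8e^5\varepsilon)^{2N}e^{16\lambda}\Big).
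$$
Finally, $(8e^5\varepsilon)^{2N}\le\exp(16e^5N\varepsilon)\le\exp(32e^5\lambda)$. ∎

#### A.2.3 Lipschitz functions

We return to a general set $A$. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{sk}$, with normalised Haar measure and with the sum of the coordinatewise circle distances as metric. On $[0,1]^{sk}$ this metric is the $\ell_1$ distance. We regard $p=(p_j)_{j\in A}$ as a point of $\mathbb T$.

**Proposition A.4.** *For all $L,N_0\ge1$ there is a linear map $\varphi\mapsto F_\varphi$, from real continuous functions on $\mathbb T$ to real excursion polynomials of length at most $T/2$, with the following property. If $\varphi$ is 1-Lipschitz and $\|\varphi\|_\infty\le2$, then for every $P$,*
$$
|F_\varphi(P)-\varphi(p)|\le Ck\Big(\frac{N_0H}T+\sqrt{\frac H{LT}}\Big).
\tag{A.4}
$$
*Moreover, with $N$ running over the powers of two larger than $k/2$,*
$$
\|F_\varphi\|\le C\sum_Ne^{C_1\min\{N/N_0,\,L\}}\min\Big\{\|\varphi\|_\infty,\frac kN\Big\}
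\le C\Big(1+\frac{ke^{C_1L}}{N_0}\Big).
\tag{A.5}
$$

*Proof.* Take $S=T/(16s)$ and $\tilde p=(\tilde p_j)_{j\in A}$. Then $\|\tilde p-p\|_1\le4sH/S$.

(i) *One frequency scale.* Fix $N$ and $n\ge N$, and define $\lambda$ and $x$ as in Lemma A.3. For $\xi\in\{1,\dots,N\}^{sk}$, let $F_\xi$ be the product over $j\in A$ of the polynomials from that lemma. This family has length at most $2sS$ and norm at most $B=(4e^{C\lambda})^s$. It satisfies $F_\xi(P)=\rho\Phi_\xi$, where
$$
|\Phi_\xi|\le1,\qquad|\Phi_\xi-e^{i\xi\cdot\tilde p}|\le96sx^2,\qquad0\le1-\rho\le8sx.
$$

Introduce the weights
$$
\omega_\xi=\prod_{c=1}^{sk}\sqrt{\tfrac2{N+1}}\,\sin\tfrac{\pi\xi_c}{N+1},
$$
whose squares sum to one. Let $\zeta\in(-\pi,\pi]^{sk}$ have density $|\sum_\xi\omega_\xi e^{-i\xi\cdot y}|^2$ with respect to Haar measure. This is a product of Fejér–Korovkin kernels. Put $K_Nf(y)=\mathbb Ef(y+\zeta)$.

The sine vector is an eigenvector of the adjacency matrix of a path, so $\mathbb E\cos\zeta_c=\cos(\pi/(N+1))$. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, it follows that $\mathbb E\zeta_c^2\le25/N^2$. Hence
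$$
\|K_N\varphi-\varphi\|_\infty\le5sk/N.
\tag{A.6}
$$

For real continuous $f$ define
$$
Q_f=\int_{\mathbb T}f(y)\,\Big|\sum_\xi\omega_\xi F_\xi\,e^{-i\xi\cdot y}\Big|^2dy.
$$
Because the $a(w)$ are real, this is an excursion polynomial of length at most $4sS$. By Parseval's identity and the Cauchy–Schwarz inequality, a pair of words $w,w'$ contributes a coefficient of modulus at most
$$
\|f\|_\infty\max_\xi|F_\xi[w]|\,\max_\xi|F_\xi[w']|.
$$
Thus $\|Q_f\|\le B^2\|f\|_\infty$. The values of $Q_f$ are real, so we may replace its coefficients by their real parts. The same two tools give
$$
0\le Q_1(P)\le1,\qquad|Q_f(P)|\le\|f\|_\infty,\qquad
|Q_f(P)-\rho^2K_Nf(\tilde p)|\le192sx^2\|f\|_\infty.
$$

To remove the factor $\rho^2$, put $\tilde Q_f=(2-Q_1)Q_f$. This polynomial has length at most $8sS=T/2$. Since $1-(2-\rho^2)\rho^2=(1-\rho^2)^2\le(16sx)^2$, we obtain
$$
|\tilde Q_f(P)-K_Nf(\tilde p)|\le C\|f\|_\infty\min\{1,x^2\},
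\qquad
\|\tilde Q_f\|\le Ce^{C_1\lambda}\|f\|_\infty .
\tag{A.7}
$$

(ii) *Combining the scales.* Let $N_*$ be the power of two in $(k/2,k]$, and let $N^*\ge\max\{N_*,T\}$ be a power of two. For powers of two $N\in[N_*,N^*]$, write $K_{>N}=K_{2N}K_{4N}\cdots K_{N^*}$, where the empty product is the identity. Define
$$
f_{N_*}=K_{>N_*}\varphi,\qquad
f_N=K_{>N}(\varphi-K_{N/2}\varphi)\quad\text{for }N>N_*.
$$
The operators $K_N$ are commuting contractions of the supremum norm. Hence $\sum_NK_Nf_N$ telescopes to $K_{N^*}\varphi$. By (A.6),
$$
\|f_N\|_\infty\le C\min\{\|\varphi\|_\infty,k/N\}.
$$

Set $F_\varphi=\sum_N\tilde Q_{f_N}$, where the term of scale $N$ is built with $n=\max\{N_0N,N^2/L\}$. Then $\lambda=\min\{N/N_0,L\}$, and (A.5) follows from (A.7).

Put $\theta=N_0H/T+\sqrt{H/(LT)}$. At scale $N$ we have $\min\{1,x^2\}\le C\min\{1,(N\theta)^2\}$. By (A.6), (A.7) and the bound on $\|\tilde p-p\|_1$,
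$$
|F_\varphi(P)-\varphi(p)|\le\frac{CH}T+\frac{5sk}{N^*}+Ck\sum_N\frac{\min\{1,(N\theta)^2\}}N .
$$
Splitting the last sum at $N=1/\theta$ bounds it by $4\theta$. Since $H\ge1$, this proves (A.4). ∎

### A.3 Proofs of main results

Until the proof of Theorem 3.6 we take $A=\{o\}$ and write $V=\alpha T$. For $G\in\mathcal G_\alpha$, let $\mathbb E_o$ denote expectation given $X_0=o$. Under this conditioning, $p_o(P)$ has law $\Gamma_G$, and
$$
\mathbb E_oH=\frac1{\bar\pi(o)}\int\pi_P(o)\frac1{\pi_P(o)}\,dG\le\frac1\alpha.
\tag{A.8}
$$
This inequality takes the place of a mixing assumption.

**Lemma A.5.** *For $0<\delta\le1$ and $\varphi\in\mathcal L$ there is a statistic $Y_\varphi$ of one path such that $\|Y_\varphi\|_\infty\le C\delta^{-1/3}$ and, for all $G\in\mathcal G_\alpha$,*
$$
|\mathbb E_oY_\varphi-\Gamma_G(\varphi)|+\delta\|Y_\varphi\|_\infty\le CR(\delta).
$$

*Proof.* If $R(\delta)=1$, take $Y_\varphi=0$. Otherwise put $L=\log(1/\delta)/(4C_1)$.

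If $L<k$, take $Y_\varphi=\varphi(\hat p)$, with $\hat p$ as in Lemma A.6. This statistic is bounded by 2. By (A.8) and Jensen's inequality its bias is at most $C\sqrt{k/V}$, which is at most $CR(\delta)$ in this case.

If $L\ge k$, extend $\varphi$ to a 1-Lipschitz function on $\mathbb T$ bounded by 2. Apply Proposition A.4 with $N_0=\max\{1,\sqrt{V/L}\}$, and then Lemma A.1. By (A.4), (A.8) and Jensen's inequality, the bias is at most
$$
Ck\big(1/V+1/\sqrt{LV}\big)\le CR(\delta).
$$
By (A.5), $\|Y_\varphi\|_\infty\le C(1+k\delta^{-1/4}/N_0)$. This is at most $C\delta^{-1/3}$ because $k\le L$. Finally, since $L\delta^{3/4}\le C$,
$$
\delta\|Y_\varphi\|_\infty\le C\delta+Ck\delta^{3/4}\sqrt{L/V}\le C\delta+Ck/\sqrt{LV}\le CR(\delta).\qquad∎
$$

**Proof of Theorem 3.1.** For $\delta>0$, the conditional means of $Y_\varphi$ under $G$ and $G'$ differ by at most $2\delta\|Y_\varphi\|_\infty$. Apply Lemma A.5 to both populations and take the supremum over $\varphi$. The case $\delta=0$ follows by letting $\delta\downarrow0$. ∎

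**Proof of Theorem 3.2.** Let $M'$ be the number of paths that start at $o$ before corruption. By Chebyshev's inequality, $\mathbb P(M'<\alpha M/2)\le4\delta^2$. Real-valued estimates may be clipped to $[-2,2]$, and $W\le2$, so this event contributes $O(\delta)$ to each risk. From now on we condition on a value $M'\ge\alpha M/2$. The $M'$ paths are then independent, with expectation $\mathbb E_o$.

(i) *Functionals.* Let $\hat\theta_\varphi$ be the average of $Y_\varphi$ over the observed paths that start at $o$, or zero if there are none. Let $\bar Y_\varphi$ be the corresponding average before corruption.

The values $Y_\varphi-\hat\theta_\varphi$ sum to zero over the observed list. That list differs from the clean one by at most $\beta M$ deletions and $\beta M$ insertions. Hence
$$
|\hat\theta_\varphi-\bar Y_\varphi|\le4\beta M\|Y_\varphi\|_\infty/M'\le8\delta\|Y_\varphi\|_\infty.
$$
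By Lemma A.5,
$$
|\hat\theta_\varphi-\Gamma_G(\varphi)|\le CR(\delta)+|\bar Y_\varphi-\mathbb E_oY_\varphi|.
\tag{A.9}
$$
The last term has expectation at most $\|Y_\varphi\|_\infty/\sqrt{M'}\le CR(\delta)$. This proves the bound on $\mathcal R$.

(ii) *The distribution.* Let $\mathcal F\subset\mathcal L$ be an $\eta$-net in the supremum norm. Let $\hat\Gamma$ minimise $\sup_{\varphi\in\mathcal F}|\Gamma(\varphi)-\hat\theta_\varphi|$ over probability measures $\Gamma$ on $\mathcal S_k$. Then
$$
W(\hat\Gamma,\Gamma_G)\le2\eta+2\sup_{\varphi\in\mathcal F}|\hat\theta_\varphi-\Gamma_G(\varphi)|.
\tag{A.10}
$$

For $\eta\le2$, the simplex has an $\eta/4$-net with at most $(C/\eta)^{k-1}$ points. Rounding function values at these points shows that we can take $\log|\mathcal F|\le(C/\eta)^k$. For $\eta>2$ one function suffices. Choose $\eta=C\delta^{1/(k+1)}$, so that $\log|\mathcal F|\le\delta^{-k/(k+1)}$. Hoeffding's maximal inequality gives
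$$
\mathbb E\max_{\varphi\in\mathcal F}|\bar Y_\varphi-\mathbb E_oY_\varphi|
\le C\delta^{-1/3}\sqrt{\frac{\log(2|\mathcal F|)}{M'}}
\le C\delta^{\frac16+\frac1{2(k+1)}}\le C\delta^{\frac1{k+1}},
$$
where the last step uses $k\ge2$. Together with (A.9) and (A.10), this proves the general bound on $\mathcal R_W$.

(iii) *Two categories.* Let $k=2$, and take $L,N_0$ from the proof of Lemma A.5. We may assume $R(\delta)<1$ and $L\ge2$, since otherwise $R(\delta)$ is bounded below by a universal constant.

In that proof, use the extension $y\mapsto\varphi(t,1-t)$ with $t=\min\{|y_1|,1\}$ and $y_1\in(-\pi,\pi]$. It is linear in $\varphi$, preserves the supremum norm, and at most doubles the Lipschitz constant. So $Y_\varphi$ is linear in $\varphi$, and only constants change.

The first inequality in (A.5), together with $\min\{a,b\}\le a^{2/3}b^{1/3}$, gives
$$
\|Y_\varphi-Y_{\varphi'}\|_\infty\le CB\|\varphi-\varphi'\|_\infty^{2/3},
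\qquad B=1+\delta^{-1/4}N_0^{-1/3}.
$$
The process $\bar Y_\varphi-\mathbb E_oY_\varphi$ therefore has sub-Gaussian increments for the metric $CB\delta\|\cdot\|_\infty^{2/3}$. By Dudley's inequality, its expected supremum is at most a constant times the integral of the square root of the metric entropy.

Bounded 1-Lipschitz functions on an interval have entropy at most $C/\eta$ at scale $\eta$ in the supremum norm. (For both facts, see van der Vaart and Wellner, 1996, Sections 2.2 and 2.7.) Hence
$$
\mathbb E\sup_{\varphi\in\mathcal L}|\bar Y_\varphi-\mathbb E_oY_\varphi|\le CB\delta\int_0^2u^{-3/4}\,du\le CB\delta.
$$
By Young's inequality,
$$
\delta^{3/4}N_0^{-1/3}\le\delta^{3/4}L^{1/3}(LV)^{-1/6}\le C\delta^{2/3}(LV)^{-1/6}\le C\big(\delta+(LV)^{-1/2}\big).
$$
Thus $B\delta\le CR(\delta)$. Now apply (A.9) and (A.10) with $\mathcal F=\mathcal L$ and $\eta=0$. ∎

**Proof of Theorem 3.3.** Write $d=|\Omega|\ge4$ and $b=\max\{1,\lfloor k/4\rfloor\}$. Then $k/7\le b\le d/4$. The map $\sigma$ takes at least $\max\{2,k-1\}\ge2b$ values outside $o$. Choose a set $B\subset\Omega\setminus\{o\}$ of $2b$ states with distinct categories.

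(i) *A family of chains.* For an integer $2\le g\le d/2$, choose a sequence of $g-2$ further states, called the corridor. At least one state remains unused. For a strictly positive distribution $p$ on $B$, define $P_p$ as follows. From $o$ the chain moves into $B$ according to $p$, and then runs through the corridor. It then returns to $o$, either directly or through one uniformly chosen unused state, each with probability $1/2$.

This chain is irreducible. Its return time to $o$ is $g$ or $g+1$, so it is aperiodic and $\pi_{P_p}(o)=1/(g+\frac12)$. If $B$ is collapsed to one state, the law of the stationary path does not depend on $p$. Given the collapsed path, the states visited in $B$ are independent draws from $p$. There are at most $n=\lfloor T/g\rfloor+1$ such draws.

Take $g=\lfloor1/(2\alpha)\rfloor$. Then $2\le g\le d/2$, $\pi_{P_p}(o)\ge\alpha$ and $n\le3V+1$. Any distribution of $p$ thus defines a population $G\in\mathcal G_\alpha$, and $\Gamma_G$ is that distribution, embedded isometrically in $\mathcal S_k$.

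(ii) *Proof of (a).* Apply Lemma A.7 with $m=n$ and $\varepsilon=1/2$. The two path laws coincide, and
$$
W(\Gamma_G,\Gamma_{G'})\ge\frac b{16(n+b)}\ge cR(0).
$$

(iii) *Reduction to two populations.* Call $G,G'\in\mathcal G_\alpha$ *confusable* if admissible adversaries can bring the two laws of the data within total variation distance $1/2$. Le Cam's two-point inequality then gives $\mathcal R\ge W(\Gamma_G,\Gamma_{G'})/4$. In particular, $\mathcal R\ge cR(0)$ by (a).

Put $t=\max\{1/M,\beta\}$. Two populations are confusable whenever their single-path laws are within total variation distance $t/2$. For $t=1/M$ this follows from subadditivity. For $t=\beta$, couple the two samples path by path. By Markov's inequality, with probability at least $1/2$ at most $\beta M$ paths differ, and the adversary can then turn one sample into the other.

(iv) *The middle term.* The assumption $\delta\le\sqrt\alpha$ implies $t\le\alpha$, and hence $\delta\le2\sqrt{t/\alpha}$. Therefore $t\ge\alpha\delta^2/4\ge\delta^4/4$, and
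$$
m:=b+\lceil\log(1/t)\rceil\le C\big(k+\log(1/\delta)\big).
$$
We may assume $V\ge1$, since otherwise $R(0)=1$. Then $n\le4V$.

If $m\le n$, apply Lemma A.7 with $\varepsilon=e^{-2}\sqrt{m/n}$. For $j>m$ we have $\binom nj\varepsilon^{2j}\le e^{-3j}$. The single-path laws are therefore within distance $e^{-m}\le t/2$, and $\mathcal R\ge cb/\sqrt{nm}$. If $m>n$, then $b/\sqrt{nm}\le b/n$ and the pair from (ii) applies. In both cases,
$$
\mathcal R\ge c\min\Big\{1,\frac{k}{\sqrt{V(k+\log(1/\delta))}}\Big\}.
$$

(v) *The last term.* Take $g=2$ in (i), and choose $p,p'$ with $\|p-p'\|_1=1$. Put
$$
\eta=\max\Big\{\frac1{4\sqrt{\alpha M}},\frac\beta{5\alpha}\Big\}\in[\delta/10,\,1/2].
$$
Let $G$ give masses $\frac54\alpha(1+\eta)$ and $\frac54\alpha(1-\eta)$ to $P_p$ and $P_{p'}$. Let $G'$ exchange these masses. Both populations put the remaining mass on the matrix whose entries all equal $1/d$. They have the same $\bar\pi(o)\in[\alpha,2\alpha]$, so $W(\Gamma_G,\Gamma_{G'})\ge\eta/2$.

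If $\eta=\beta/(5\alpha)$, the total variation distance between $G$ and $G'$ is $\frac52\alpha\eta=\beta/2$. Otherwise their Kullback–Leibler divergence is
$$
\frac52\alpha\eta\log\frac{1+\eta}{1-\eta}\le\frac{15}2\alpha\eta^2\le\frac1{2M},
$$
and Pinsker's inequality applies to the $M$-fold products. In either case the populations are confusable, so $\mathcal R\ge c\delta$. The three lower bounds together prove (b). All chains used are aperiodic. ∎

**Proof of Theorem 3.6.** Take $A=\Omega$ and a bijection $\sigma$, so that $s=k=d$. Constants now depend on $d$. Let $\varphi$ be a function on stochastic matrices that is 1-Lipschitz for $\|\cdot\|_\infty$ and vanishes at a fixed matrix. It is bounded by 2 and is 1-Lipschitz for the entrywise $\ell_1$ norm. Extend it to $\mathbb T$ with these properties.

Apply Proposition A.4 with $N_0=1$ and $L=\max\{1,\log M/(8C_1)\}$, and then Lemma A.1. The resulting statistic satisfies $\|Y_\varphi\|_\infty\le CM^{1/8}$. By (A.4) and Jensen's inequality, its average $\hat\theta_\varphi$ over all paths satisfies
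$$
|\mathbb E\hat\theta_\varphi-G_P(\varphi)|\le C\Big(\frac hT+\sqrt{\frac h{T\log M}}\Big)+2q.
$$

As in the proof of Theorem 3.2, these functions have an $\eta$-net $\mathcal F$ with $\log|\mathcal F|\le(C/\eta)^{d^2}$. Choose $\eta=CM^{-1/(2d^2)}$, so that $\log|\mathcal F|\le\sqrt M$. Hoeffding's maximal inequality gives
$$
\mathbb E\max_{\varphi\in\mathcal F}|\hat\theta_\varphi-\mathbb E\hat\theta_\varphi|\le CM^{-1/8}\le CM^{-1/(2d^2)}.
$$
The minimum distance argument (A.10) completes the proof. The concentration step uses only independence of the paths, so the argument also covers deterministic pairs $(\mu_m,P_m)$. ∎

### A.4 Auxiliary technical results

#### A.4.1 The empirical row of one path

**Lemma A.6.** *Start the chain at $o$, and let $\hat p$ be the empirical distribution of $\sigma(X_{t+1})$ over the times $t<T$ with $X_t=o$. Then, with $H=1/\pi_P(o)$,*
$$
\mathbb E\|\hat p-p_o\|_1\le C\sqrt{kH/T}.
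$$

*Proof.* Let $J\ge1$ be the number of these times. The $u$-th return time has mean $uH$, so $\mathbb P(J\le u)\le uH/T$.

The categories of successive excursions are independent with law $p_o$. Let $Z_u\in\mathbb R^k$ be the sum of the centred indicator vectors of the first $u$ categories. The summands have Euclidean norm at most $\sqrt2$, so expanding the fourth power gives $\mathbb E\|Z_u\|_2^4\le Cu^2$. By Doob's inequality, $\mathbb E\max_{t\le2u}\|Z_t\|_2^4\le Cu^2$.

We have $\|\hat p-p_o\|_1\le\sqrt k\,\|Z_J\|_2/J$. Hölder's inequality on the events $\{u\le J<2u\}$ yields
$$
\mathbb E\|\hat p-p_o\|_1\le C\sqrt k\sum_{u=1,2,4,\dots}u^{-1/2}\min\{1,2uH/T\}^{3/4}\le C\sqrt{kH/T}.\qquad∎
$$

#### A.4.2 Mixtures with matching moments

**Lemma A.7.** *Let $b,m,n\ge1$ be integers and $0<\varepsilon\le1/2$. There are finitely supported distributions $\Gamma,\Gamma'$ on the interior of $\mathcal S_{2b}$ such that*
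$$
W(\Gamma,\Gamma')\ge\frac{\varepsilon b}{8(m+b)}.
$$
*Moreover, the total variation distance $v$ between the corresponding mixture laws of $n$ conditionally independent draws satisfies $v^2\le\sum_{j>m}\binom nj\varepsilon^{2j}$.*

*Proof.* Put $\eta=b/(8(m+b))$. Let $\Theta$ be a maximal subset of $[-1,1]^b$ with pairwise $\ell_1$ distances at least $\eta b$. Comparing volumes and using $8>e^2$ gives
$$
|\Theta|\ge\frac{b!}{(\eta b)^b}\ge(e\eta)^{-b}>\Big(\frac{e(m+b)}b\Big)^b\ge\binom{m+b}b.
$$
The last number is the dimension of the space of polynomials of degree at most $m$ in $b$ variables. Some nonzero signed measure on $\Theta$ therefore annihilates this space. After normalisation, it is a difference $\kappa=\nu-\nu'$ of probability measures with disjoint supports.

Map $\theta$ to the distribution $p_\theta$ with coordinates $(1\pm\varepsilon\theta_l)/(2b)$, $l=1,\dots,b$. Let $\Gamma,\Gamma'$ be the images of $\nu,\nu'$. Since $\|p_\theta-p_{\theta'}\|_1=\varepsilon\|\theta-\theta'\|_1/b$, their supports are at distance at least $\varepsilon\eta$. This proves the first claim.

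Apply the Cauchy–Schwarz inequality with respect to the uniform law on sequences of $n$ draws. It gives
$$
4v^2\le\iint\Big(1+\frac{\varepsilon^2\,\theta\cdot\theta'}b\Big)^n\kappa(d\theta)\,\kappa(d\theta').
$$
In the binomial expansion, the terms of order $j\le m$ vanish. Each remaining term has modulus at most $4\binom nj\varepsilon^{2j}$. ∎
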